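# $\mathcal H$-Consistency without Minimizability Gaps: A Characterization of the Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal H$-consistency bounds known for convex surrogate losses and restricted hypothesis sets contain minimizability gaps. They therefore leave open whether minimizing the surrogate loss over $\mathcal H$ minimizes the zero-one loss over $\mathcal H$. For which hypothesis sets can the gaps be dropped?

We answer this question in binary classification for hypothesis sets closed under shrinking, with no convexity or parametric assumption on the set. For pointwise bounded sets, $\mathcal H$-consistency is equivalent to three conditions that we call *splicing*, *exchange* and *orthogonality*. They are the same for the logistic loss, the exponential loss, and every other loss with a positive continuous second derivative. Splicing says that the predictions on which a hypothesis is most confident can be pasted onto any other classifier of the family without leaving the family.

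For symmetric sets of VC-dimension $d$, the same conditions characterize the existence of a gap-free bound. They force a partition of the input space into at most $d$ blocks, and a common zero set, on which every hypothesis has constant absolute value. Conversely, every symmetric family of classifiers has a representation of this form with a tight gap-free bound. Splicing is necessary exactly for the convex losses that are not affine near zero.

## 1 Introduction

A learner who minimizes a surrogate loss over a hypothesis set $\mathcal H$ hopes to obtain a classifier that is nearly the best in $\mathcal H$. For the family of all measurable functions, this is justified by the theory of Zhang (2004), Bartlett, Jordan and McAuliffe (2006) and Steinwart (2007). For restricted families, Long and Servedio (2013) introduced $\mathcal H$-consistency. Its quantitative form is due to Awasthi, Mao, Mohri and Zhong (2022) and is developed in the thesis of Zhong (2025).

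That thesis first defines an $\mathcal H$-consistency bound as an inequality between the two estimation errors. Its bounds for restricted sets, however, also contain *minimizability gaps*, which do not shrink as the surrogate loss is optimized. It argues that such terms are needed in a bound that covers arbitrary hypothesis sets. But which hypothesis sets need them?

Earlier work mostly fixes the type of hypothesis set and varies the loss. Long and Servedio (2010) and Ben-David, Loker, Srebro and Sridharan (2012) showed that convex losses fail for linear predictors. Nguyen, Wainwright and Jordan (2009) characterized the losses that select the same quantizers as the zero-one loss. Closest to our question, Kitagawa, Sakaguchi and Tetenov (2021) proved that only hinge losses remain consistent under arbitrary constraints on the set of positive predictions. They also gave sufficient conditions on $\mathcal H$ for the hinge loss. On the positive side, isotonic regression is known to be optimal for many losses at once (Barlow et al., 1972).

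Here we fix the loss and characterize the hypothesis sets. After some definitions (Section 2), we give necessary and sufficient conditions for $\mathcal H$-consistency (Section 3). We then determine the structure of the symmetric consistent sets and characterize those that admit gap-free bounds (Section 4). Section 5 examines the assumptions. Proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be the input space, $\mathcal Y=\{-1,+1\}$, and $\mathcal H$ a nonempty set of real-valued functions on $\mathcal X$. A hypothesis $h$ predicts $\operatorname{sign}h(x)$, with $\operatorname{sign}0=+1$. The VC-dimension of $\mathcal H$ is that of these classifiers. We say that $\mathcal H$ is

- *star-shaped* if $\lambda h\in\mathcal H$ for all $h\in\mathcal H$ and $\lambda\in(0,1]$;
- *symmetric* if $\mathcal H=-\mathcal H$;
- *pointwise bounded* if $\sup_{h\in\mathcal H}|h(x)|<\infty$ for each $x$.

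The linear models $\mathcal H_{\rm lin}$ and the one-hidden-layer networks $\mathcal H_{\rm NN}$ of Zhong (2025) have all three properties.

**Losses.** The surrogate loss is $\Phi(yh(x))$. Throughout, $\Phi\colon\mathbb R\to\mathbb R_+$ is convex, non-increasing, and differentiable at zero with $\Phi'(0)<0$. As in Patrini et al. (2016), we separate its even and odd parts:
$$\Phi_e(u)=\tfrac12[\Phi(u)+\Phi(-u)]-\Phi(0),\qquad \Phi_o(u)=\tfrac12[\Phi(-u)-\Phi(u)].$$
On $\mathbb R_+$, $\Phi_e$ is convex, non-decreasing and unbounded, and $\Phi_o$ is strictly increasing. We call $\Phi$ *curved* if it is not affine on any neighborhood of zero. Equivalently, $\Phi_e$ is strictly increasing on $\mathbb R_+$. The logistic, exponential and squared hinge losses are curved.

For scores bounded by $\Lambda\in(0,\infty]$, the error transformation of Awasthi et al. (2022) is
$$\mathcal T_\Lambda(t)=\sup_{0<u\le\Lambda}\,[t\,\Phi_o(u)-\Phi_e(u)],\qquad t\in[0,1].$$
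We write $\mathcal T=\mathcal T_\infty$.

**Consistency.** Let $\mathcal R_\Phi(h)$ and $\mathcal R_{0-1}(h)$ be the expected losses, and $\mathcal R^*_\Phi(\mathcal H)$ and $\mathcal R^*_{0-1}(\mathcal H)$ their infima over $\mathcal H$. The minimizability gap of a loss $\ell$ is
$$\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x\Big[\inf_{h\in\mathcal H}\mathbb E_{y\mid x}\,\ell(h,x,y)\Big].$$

**Definition 1.** The set $\mathcal H$ is *consistent* for $\Phi$ if, for every finitely supported distribution, every sequence minimizing $\mathcal R_\Phi$ over $\mathcal H$ also minimizes $\mathcal R_{0-1}$ over $\mathcal H$. It is *weakly consistent* if some such sequence does. It admits a *gap-free bound* if, for some non-decreasing $f$ with $f(0^+)=0$,
$$\mathcal R_{0-1}(h)-\mathcal R^*_{0-1}(\mathcal H)\le f\big(\mathcal R_\Phi(h)-\mathcal R^*_\Phi(\mathcal H)\big)$$
for all $h\in\mathcal H$ and all finitely supported distributions.

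A gap-free bound implies consistency, which implies weak consistency. Using only finite supports makes our necessary conditions stronger. In the other direction, a bound with continuous $f$ extends, through empirical measures, to every distribution under which both losses obey a uniform law of large numbers over $\mathcal H$.

**Patterns.** For a finite $F\subseteq\mathcal X$, let $\mathsf C_F=\{\operatorname{sign}h|_F:h\in\mathcal H\}$ be the set of *realized patterns*. Let $\overline{\mathcal H}_F$ be the closure of $\{(h|_F,\operatorname{sign}h|_F):h\in\mathcal H\}$ in $\mathbb R^F\times\mathsf C_F$, and $K_F$ its projection onto $\mathbb R^F$. Each $(h,c)\in\overline{\mathcal H}_F$ satisfies $h_x=|h_x|c_x$. Where $h_x=0$, the entry $c_x$ records the side from which zero is approached.

## 3 General theorems

**Definition 2.** We consider three properties of $\mathcal H$, each required for every finite $F$.

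- **Splicing.** For all $(h,c)\in\overline{\mathcal H}_F$, $c'\in\mathsf C_F$ and $t\ge0$, the pattern equal to $c$ on $\{|h|>t\}$ and to $c'$ elsewhere belongs to $\mathsf C_F$.
- **Exchange.** For all $(h,c)\in\overline{\mathcal H}_F$ and $c'\in\mathsf C_F$, there is $(h',c')\in\overline{\mathcal H}_F$ with $h'=h$ on $\{c=c'\}$ and $|h'|\le|h|$ on $F$.
- **Orthogonality.** For every $h\in K_F$ and every proximal normal $\nu$ to $K_F$ at $h$, the sum $\sum_{x:h_x=0}\nu_xc_x$ is the same for all $c\in\mathsf C_F$.

A vector $\nu$ is a *proximal normal* at $h$ if, for some $\kappa\ge0$, we have $\nu\cdot(g-h)\le\kappa\|g-h\|^2$ for all $g\in K_F$. For convex $K_F$, these are the usual outer normals.

Splicing says that the confident predictions of a hypothesis place no constraint on the remaining predictions. In satisfiability theory, a partial assignment of this kind is called an autarky (Monien and Speckenmeyer, 1985). Exchange says that predictions can be changed without disturbing the other scores or raising any confidence. Orthogonality prevents the boundary of $\mathcal H$ from holding scores at zero where their signs matter. None of the three involves $\Phi$.

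**Theorem 1 (Necessity of splicing).** *Let $\Phi$ be curved and $\mathcal H$ star-shaped. If $\mathcal H$ is weakly consistent, then it satisfies splicing.*

The proof (Appendix B) considers distributions on which two classifiers tie for the zero-one loss. Their optimal surrogate losses must then agree along a whole family of distributions. Differentiating this identity yields inequalities between the magnitudes of the scores.

**Theorem 2 (Characterization of weak consistency).** *Let $\Phi$ be strictly convex and $\mathcal H$ star-shaped. Then $\mathcal H$ is weakly consistent if and only if it satisfies splicing and exchange. These two properties are sufficient for every $\Phi$ and $\mathcal H$ of Section 2.*

**Theorem 3 (Characterization of consistency).** *Let $\Phi$ be twice continuously differentiable with $\Phi''>0$, and let $\mathcal H$ be star-shaped and pointwise bounded. Then $\mathcal H$ is consistent if and only if it satisfies splicing, exchange and orthogonality.*

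The proofs are in Appendices C and D. In particular, a set as in Theorem 3 that is consistent for one such loss is consistent for all of them.

**Examples.** The following claims are verified in Appendix F.

*A. Monotone functions.* The non-decreasing functions from a partially ordered set to $[-1,1]$ satisfy splicing and exchange. They violate orthogonality as soon as two distinct points are comparable. They are then weakly consistent but not consistent.

*B. Norm balls.* On two points, the unit $\ell_p$-ball has all three properties for $1<p<\infty$. For $p=1$, only orthogonality fails.

*C. A non-convex set.* On three points, take the vectors $h\in[-1,1]^3$ that have a negative coordinate and satisfy $h_x\le|h_{x'}|$ for all $x,x'$. This set has all three properties.

**Comparison with Kitagawa et al. (2021).** Suppose that $\mathcal H$ consists of all $[-1,1]$-valued functions whose signs lie in a prescribed family. On a finite set, $\{|h|>t\}$ can then be any subset, so splicing forces $\mathsf C_F$ to be a product over points. Thus a curved loss fails for *every* family that couples the predictions at different points.

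## 4 Guarantees for symmetric hypothesis sets

### 4.1 Structure and gap-free bounds

**Theorem 4 (Block structure).** *Let $\Phi$ be curved, and let $\mathcal H$ be star-shaped, symmetric and weakly consistent. Let $\mathcal X_0$ be the set on which all hypotheses vanish. Then $\mathcal X\setminus\mathcal X_0$ has a partition into blocks such that:*

1. *for every $h\in\mathcal H$, $|h|$ is constant on each block;*
2. *a pattern on a finite set is realized if and only if its restrictions to $\mathcal X_0$ and to each block are realized;*
3. *if $\mathcal H$ has finite VC-dimension $d$, there are at most $d$ blocks.*

A hypothesis can therefore express different levels of confidence only on regions whose predictions can be chosen independently.

**Theorem 5 (Characterization of gap-free bounds).** *Let $\Phi$ and $\mathcal H$ be as in Theorem 3. Assume that $\mathcal H$ is symmetric with finite VC-dimension, or that $\mathcal X$ is finite. Then $\mathcal H$ admits a gap-free bound if and only if it satisfies splicing, exchange and orthogonality. The function $f$ can be taken concave.*

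The results of this section are proved in Appendix E.

### 4.2 Negative results

**Corollary 6 (Continuous hypotheses).** *Let $\Phi$ be curved, and let $\mathcal H$ be star-shaped and symmetric with VC-dimension $d<\infty$. Suppose that some hypothesis takes more than $d$ distinct nonzero absolute values. Then there are a distribution on at most $d+1$ inputs and a $\delta>0$ such that, for all $h\in\mathcal H$,*
$$\mathcal R_\Phi(h)-\mathcal R^*_\Phi(\mathcal H)\le\delta\quad\Longrightarrow\quad\mathcal R_{0-1}(h)-\mathcal R^*_{0-1}(\mathcal H)\ge\delta .$$

One non-constant continuous hypothesis on a connected input space is enough. In particular, the gaps cannot be removed for $\mathcal H_{\rm lin}$ or $\mathcal H_{\rm NN}$, nor for any enlargement that is still star-shaped, symmetric and of finite VC-dimension.

**Corollary 7 (Multi-class logistic loss).** *Let $\mathcal H$ be a set of multi-class scoring functions closed under shrinking, under permutation of the labels, and under addition of class-dependent constants. Break ties toward the highest label. Suppose that $\mathcal H$ is weakly consistent for the multinomial logistic loss and that $\{h(\cdot,2)-h(\cdot,1):h\in\mathcal H\}$ has VC-dimension $d<\infty$. Then $\mathcal X$ has a partition into at most $d$ cells on which all score differences of all hypotheses are constant.*

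### 4.3 Positive results

The block structure constrains magnitudes, but it allows any symmetric family of classifiers within a block.

**Theorem 8 (Tight gap-free bound).** *Let $B_1,\dots,B_k$ be a measurable partition of $\mathcal X$. Let $\mathcal C_i=-\mathcal C_i$ be any nonempty family of measurable $\{-1,+1\}$-valued functions on $B_i$, and let*
$$\mathcal H=\Big\{\sum_{i=1}^k m_ic_i1_{B_i}:\ c_i\in\mathcal C_i,\ m_i\in\mathbb R,\ 0<m_i\le\Lambda\Big\}.$$
*Then, for every distribution, finitely supported or not, and every $h\in\mathcal H$,*
$$\mathcal T_\Lambda\big(\mathcal R_{0-1}(h)-\mathcal R^*_{0-1}(\mathcal H)\big)\le\mathcal R_\Phi(h)-\mathcal R^*_\Phi(\mathcal H).$$
*The function $\mathcal T_\Lambda$ cannot be increased at any point.*

This is the transformation of Awasthi et al. (2022) with both gaps removed, although the gaps need not be small. With one block and deterministic labels uncorrelated with every classifier, $\mathcal M_\Phi(\mathcal H)=\mathcal T_\Lambda(1)$ and $\mathcal M_{0-1}(\mathcal H)=\frac12$.

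## 5 Discussion

**Role of the loss.** The assumption on $\Phi$ in Theorems 1 and 4 cannot be weakened.

**Proposition 9 (Losses affine near zero).** *Let $\Phi$ be affine on $[-r,r]$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. On $\mathcal X=[0,1]$, the set*
$$\{x\mapsto s\operatorname{clip}(wx+b):\ 0<s\le r,\ w,b\in\mathbb R\}$$
*is star-shaped, symmetric and consistent, and has VC-dimension two. It violates splicing.*

The proof is in Appendix F. This case includes the hinge loss and the linear-core losses of Mohri and Zhong (2026). By Lemma 10 below, it is exactly the case in which $\mathcal T$ grows linearly at zero. The distinction between linear and slower rates thus also governs which hypothesis sets can be consistent.

**Growth rates.** Bounds with gaps have a universal square-root rate for smooth losses (Mao, Mohri and Zhong, 2024). Gap-free bounds do not. For the logistic loss and Example B with $1<p<2$, a gap-free bound exists by Theorem 5, but every such bound has $f(\epsilon)=\Omega(\epsilon^{1-1/p})$ (Appendix F).

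**Role of shrinking.** Without star-shapedness, consistency depends on the loss. On two points, take $\mathcal H=\{(u,u):|u|\le3\}\cup\{\pm(2,3)\}$ and $\Phi(u)=\log(1+e^{-u})$. If a hypothesis has a suboptimal pattern, it misclassifies more than half of the mass. Its surrogate loss is then at least $\log2$, while the optimum is smaller, so $\mathcal H$ is consistent.

Now use $\Phi(u/10)$, with mass $0.51$ on the first point labeled $-1$ and mass $0.49$ on the second labeled $+1$. The hypothesis $(2,3)$ has loss below $0.68$ and all others have loss above $0.69$. Its pattern is suboptimal.

**Role of symmetry.** Example C is consistent and contains $-(\frac13,\frac23,1)$, but does not shatter its three points. Hence Theorem 4 requires symmetry.

## 6 Conclusion

We characterized the star-shaped hypothesis sets for which a smooth convex surrogate is $\mathcal H$-consistent. For bounded symmetric sets of finite VC-dimension, this determines exactly when the minimizability gaps can be dropped. A full characterization for losses affine near zero remains open, as does the multi-class case beyond Corollary 7.

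## A Auxiliary lemmas

We describe a finite measure $\mathcal D$ on $F\times\mathcal Y$ by
$$\mu_x=\mathcal D(x,+1)+\mathcal D(x,-1),\qquad a_x=\mathcal D(x,+1)-\mathcal D(x,-1).$$
Every pair $(\mu,a)$ with $|a|\le\mu$ arises. Consistency is unaffected by normalization, so we do not require total mass one. Up to additive constants, $\mathcal R_{0-1}(h)=-\frac12\,a\cdot\operatorname{sign}h$, and $\mathcal R_\Phi(h)$ equals
$$L(h)=\sum_{x\in F}\big[\mu_x\Phi_e(h_x)-a_x\Phi_o(h_x)\big].$$
Call $c\in\mathsf C_F$ *optimal* if it maximizes $a\cdot c$. Let $V_c$ be the infimum of $L$ over hypotheses with pattern $c$, and let $V=\min_cV_c$. Since $\mathsf C_F$ is finite, weak consistency means that $V_c=V$ for some optimal $c$. Consistency means that $V_c=V$ only for optimal $c$.

**Lemma 10.**

1. *Each $u\in\mathbb R$ minimizes the convex function $\Phi_e-\theta(u)\Phi_o$ for some $\theta(u)\in[-1,1]$. We can take $\theta$ odd, with $|\theta(u)|<1$ for small $u$. If $\Phi$ is curved, then $\theta(u)>0$ for $u>0$.*
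2. *$\mathcal T(t)=o(t)$ as $t\to0$ if and only if $\Phi$ is curved.*

*Proof.* (1) We have $\Phi_e(v)-\theta\Phi_o(v)=\frac{1+\theta}2\Phi(v)+\frac{1-\theta}2\Phi(-v)-\Phi(0)$. For $u>0$, choose $-p\in\partial\Phi(u)$ and $-q\in\partial\Phi(-u)$, so that $0\le p\le-\Phi'(0)\le q$. With $\theta=(q-p)/(q+p)$, zero is a subgradient at $u$. For small $u$ we have $p>0$. If $p=q$, then $\Phi$ is affine on $[-u,u]$.

(2) Let $\Phi$ be curved and fix $u_0>0$. Since $\Phi\ge0$, we have $\Phi_o\le\Phi_e+\Phi(0)$. For $u\ge u_0$ and small $t$, this gives
$$t\Phi_o(u)-\Phi_e(u)\le t\Phi(0)-(1-t)\Phi_e(u_0)\le0 .$$
Hence $\mathcal T(t)\le t\Phi_o(u_0)$ for small $t$, and $u_0$ is arbitrary. If instead $\Phi_e(r)=0$ for some $r>0$, then $\mathcal T(t)\ge t\Phi_o(r)$. ∎

**Lemma 11.** *If $\mathcal H$ is weakly consistent, then $V_c=V$ for every optimal $c$.*

*Proof.* Add mass $\epsilon$ at $(x,c_x)$ for each $x\in F$, and let $\mathcal R^\epsilon_\Phi$ be the resulting risk. Now $c$ is the only optimal pattern. Since $\Phi\ge0$, for every $g\in\mathcal H$,
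$$\inf_{\operatorname{sign}h|_F=c}\mathcal R_\Phi(h)\le\inf_{\operatorname{sign}h|_F=c}\mathcal R^\epsilon_\Phi(h)=\inf_{h\in\mathcal H}\mathcal R_\Phi^\epsilon(h)\le\mathcal R_\Phi(g)+\epsilon\sum_{x\in F}\Phi(c_xg_x).$$
Let $\epsilon\to0$, then minimize over $g$. ∎

## B Proof of Theorem 1

An *obstruction* is a pair $(F,e)$ such that $e\in\{-1,+1\}^F$ is not realized but all its proper restrictions are. Let $e^x$ denote $e$ with the sign at $x$ reversed. Then $e^x\in\mathsf C_F$ for every $x\in F$. Every unrealized pattern restricts to an obstruction.

In the next two lemmas, the hypotheses of Theorem 1 hold, $(F,e)$ is an obstruction, and $1,2$ denote any two distinct points of $F$.

**Lemma 12.** *If $h\in\mathcal H$ has pattern $e^2$ on $F$, then $|h_1|\le|h_2|$.*

*Proof.* Let $Z=F\setminus\{1,2\}$. Fix $\epsilon\in(0,1)$ and numbers $w_z\in[\epsilon,1]$ for $z\in Z$. Put $\mu_z=1$ and $a_z=w_ze_z$ on $Z$, and put $a_1=se_1$ and $a_2=se_2$. The remaining parameters range over
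$$\Omega=\{(\mu_1,\mu_2,s):\ \mu_1,\mu_2>\epsilon,\ 0<s<\epsilon\}.$$
A realized pattern must differ from $e$ somewhere, and the cheapest places to differ are $1$ and $2$. So $e^1$ and $e^2$ are both optimal, and Lemma 11 gives
$$V=V_{e^1}=V_{e^2}\quad\text{on }\Omega .$$

*Step 1: $V$ does not depend on $s$.* For a hypothesis $g$ with pattern $e^2$, $L(g)$ is an affine function on $\Omega$ with gradient
$$\big(\Phi_e(g_1),\ \Phi_e(g_2),\ \Phi_o(|g_2|)-\Phi_o(|g_1|)\big).\tag{1}$$
For pattern $e^1$, the last coordinate has the opposite sign.

The function $V$ is finite and concave, hence locally Lipschitz and differentiable almost everywhere. Let $\omega$ be a point of differentiability. If affine functions $A_j\ge V$ satisfy $A_j(\omega)\to V(\omega)$, then $\nabla A_j\to\nabla V(\omega)$. Indeed, for any direction $v$ and small $r>0$,
$$\liminf_j\nabla A_j\cdot v\ge\frac{V(\omega+rv)-V(\omega)}r .$$
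The claim follows by letting $r\to0$ for both $v$ and $-v$.

Apply this to a minimizing sequence $g^j$ with pattern $e^2$. As $\Phi_e$ is a homeomorphism of $\mathbb R_+$, (1) shows that $|g^j_i|$ converges to $m_i=\Phi_e^{-1}(\partial_{\mu_i}V(\omega))$ for $i=1,2$. It also shows that
$$\partial_sV(\omega)=\Phi_o(m_2)-\Phi_o(m_1).$$
A minimizing sequence with pattern $e^1$ gives the same $m_1,m_2$ and the opposite value of $\partial_sV(\omega)$. Thus $\partial_sV=0$ almost everywhere. By Fubini's theorem and local Lipschitz continuity, $V$ is independent of $s$ on $\Omega$.

*Step 2: comparison with $h$.* Minimizing each term of $L$ separately gives
$$V\ge-\mu_1\mathcal T(s/\mu_1)-\mu_2\mathcal T(s/\mu_2)-\sum_{z\in Z}\mathcal T(w_z).$$
By Step 1 we may let $s\to0$ on the right. Hence $L(h)\ge V\ge-\sum_z\mathcal T(w_z)$ throughout $\Omega$. Write $u=|h|$ and let $\mu_1,\mu_2,s\to\epsilon$. We obtain
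$$\epsilon\big[\Phi(u_1)+\Phi(-u_2)-2\Phi(0)\big]\ \ge\ -\sum_{z\in Z}\big[\Phi_e(u_z)-w_z\Phi_o(u_z)+\mathcal T(w_z)\big].$$

If $u_z>0$, choose $w_z=\theta(u_z)$. This is admissible for small $\epsilon$ and makes the corresponding term zero. If $u_z=0$, choose $w_z=\epsilon$, so that the term is $\mathcal T(\epsilon)=o(\epsilon)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$\Phi(u_1)+\Phi(-u_2)\ge2\Phi(0).$$
The same inequality holds for $\lambda h$ with $\lambda\in(0,1]$. Differentiating at $\lambda=0$ yields $\Phi'(0)(u_1-u_2)\ge0$, that is, $u_1\le u_2$. ∎

**Lemma 13.** *If $h\in\mathcal H$ satisfies $\operatorname{sign}h_1=e_1$, then $|h_1|\le|h_2|$.*

*Proof.* Suppose that $u=|h_1|>|h_2|$. After shrinking $h$, we may assume that $\theta=\theta(u)\in(0,1)$. Take $\mu_1=\theta$, $a_1=\theta e_1$, $\mu_2=1-\theta$ and $a_2=0$, with no mass elsewhere on $F$. The pattern $e^2$ is optimal.

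By Lemma 12, every $g$ with that pattern has $\Phi_e(g_2)\ge\Phi_e(g_1)$. Therefore
$$V_{e^2}\ge\min_v\,[\Phi_e(v)-\theta\Phi_o(v)]=\Phi_e(u)-\theta\Phi_o(u)>\theta\Phi_e(u)+(1-\theta)\Phi_e(h_2)-\theta\Phi_o(u)=L(h).$$
This contradicts Lemma 11. ∎

*Proof of Theorem 1.* First let $h\in\mathcal H$ with pattern $c$. If the spliced pattern is not realized, it restricts to an obstruction $(F',e)$. The set $F'$ contains a point $x$ with $|h_x|>t$, since otherwise $e=c'|_{F'}$. It contains a point $x'$ with $|h_{x'}|\le t$, since otherwise $e=c|_{F'}$. As $\operatorname{sign}h_x=e_x$, this contradicts Lemma 13.

For general $(h,c)\in\overline{\mathcal H}_F$, take hypotheses $h^j\to h$ with pattern $c$. For $t'$ slightly larger than $t$ and large $j$, we have $\{|h^j|>t'\}=\{|h|>t\}$, and the first case applies. ∎

## C Proof of Theorem 2

**Necessity.** Splicing follows from Theorem 1. We prove exchange by induction on the size of $\Delta=\{c\ne c'\}$, the case $\Delta=\emptyset$ being trivial. If some realized pattern differs from $c$ exactly on a nonempty proper subset of $\Delta$, we pass through that pattern and use the induction hypothesis twice.

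Assume that there is no such pattern. Then $|h|$ has a constant value $m$ on $\Delta$, since otherwise splicing at an intermediate level would produce one. For the same reason, every hypothesis with pattern $c'$ has constant absolute value on $\Delta$.

Take $\mu_x=1$ and $a_x=\theta(h_x)$ off $\Delta$, and $\mu_x=\epsilon$ and $a_x=0$ on $\Delta$. Then $a_xc'_x=|a_x|$ for all $x$, so $c'$ is optimal. By Lemma 11, some $h^\epsilon\in\mathcal H$ with pattern $c'$ satisfies $L(h^\epsilon)\le L(h)+\epsilon^2$. If $m^\epsilon$ is its absolute value on $\Delta$, this reads
$$\sum_{x\notin\Delta}\delta_x(h^\epsilon_x)+\epsilon|\Delta|\,\big[\Phi_e(m^\epsilon)-\Phi_e(m)\big]\le\epsilon^2 .$$
Here $\delta_x$ is $\Phi_e-\theta(h_x)\Phi_o$ minus its minimum. It is strictly convex and vanishes only at $h_x$. As $\epsilon\to0$, we conclude that $h^\epsilon\to h$ off $\Delta$ and that $\limsup m^\epsilon\le m$. Any limit point $h'$ has the required properties.

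**Sufficiency.** Fix $(\mu,a)$, a pair $(h,c)\in\overline{\mathcal H}_F$ and an optimal pattern $c^*$. Let $\Delta=\{c\ne c^*\}$. For any $(g,c)\in\overline{\mathcal H}_F$ and $t\ge0$, define
$$\psi_g(t)=\sum_{x\in\Delta:\,|g_x|>t}a_xc_x .$$
Splicing $c$ onto $c^*$ along $\{|g|>t\}$ gives a realized pattern whose inner product with $a$ is $a\cdot c^*+2\psi_g(t)$. Hence $\psi_g\le0$, and
$$\sum_{x\in\Delta}a_x\Phi_o(g_x)=\int_0^\infty\psi_g(t)\,d\Phi_o(t)\le0.\tag{2}$$

Consider the pairs $(g,c)$ and $(g,c^*)$ in $\overline{\mathcal H}_F$ with $g=h$ off $\Delta$ and $|g|\le|h|$. They form a nonempty compact set. Choose one minimizing $\sum_x|g_x|$, and put $m=|g|$. By exchange and minimality, both $(mc,c)$ and $(mc^*,c^*)$ belong to $\overline{\mathcal H}_F$, where products are coordinatewise.

Let $h^*=mc^*$. Applying (2) to $mc$ gives $\sum_{x\in\Delta}a_x\Phi_o(h^*_x)\ge0$. Moreover, $|h^*|\le|h|$, and $h^*=h$ off $\Delta$. Therefore
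$$L(h)-L(h^*)\ \ge\ -\int_0^\infty\psi_h(t)\,d\Phi_o(t)\ \ge\ 0.\tag{3}$$
Since $h$ is arbitrary, $V_{c^*}=V$. ∎

## D Proof of Theorem 3

Pointwise boundedness makes $\overline{\mathcal H}_F$ compact.

**Sufficiency.** Suppose that $V_c=V$, and let $(h,c)\in\overline{\mathcal H}_F$ attain this value. Let $c^*$ be optimal and $Z=\{h=0\}$. By minimality of $h$, the integral in (3) vanishes. The function $\psi_h$ is non-positive and constant near zero, and $\Phi_o$ is strictly increasing. Hence $\psi_h(0)=0$, which says that
$$\sum_{x\notin Z}a_x(c^*_x-c_x)=0 .$$

Since $L$ is twice continuously differentiable and $K_F$ is bounded, there is a $\kappa$ such that
$$0\le L(g)-L(h)\le\nabla L(h)\cdot(g-h)+\kappa\|g-h\|^2\qquad\text{for all }g\in K_F .$$
Thus $\nu=-\nabla L(h)$ is a proximal normal at $h$. On $Z$, we have $\nu_x=a_x\Phi_o'(0)$, so orthogonality gives $\sum_{x\in Z}a_x(c^*_x-c_x)=0$. Adding the two identities shows that $c$ is optimal.

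**Necessity.** Splicing and exchange follow from Theorem 2. Let $\nu$ be a proximal normal at $h\in K_F$ with constant $\kappa$, and put
$$\mu_x=1,\qquad a_x=\frac{\Phi_e'(h_x)+\epsilon\nu_x}{\Phi_o'(h_x)} .$$
Since $\Phi'<0$ everywhere, $|\Phi_e'|<\Phi_o'$. So $|a_x|<1$ for small $\epsilon>0$, and $\nabla L(h)=-\epsilon\nu$.

Let $\sigma>0$ be the minimum of $\Phi''$ on a compact symmetric interval containing all coordinates of points of $K_F$. For $g\in K_F$,
$$L(g)-L(h)\ge(\sigma/2-\epsilon\kappa)\|g-h\|^2 .$$
Hence $h$ minimizes $L$ over $K_F$ when $\epsilon$ is small.

Let $Z=\{h=0\}$ and take any $c'\in\mathsf C_F$. Let $\tilde c$ equal $\operatorname{sign}h$ off $Z$ and $c'$ on $Z$. Splicing with $t=0$ gives $\tilde c\in\mathsf C_F$, and exchange gives $(h,\tilde c)\in\overline{\mathcal H}_F$. Thus $V_{\tilde c}=V$, and $\tilde c$ is optimal by consistency. Therefore $\sum_{x\in Z}a_xc'_x$ does not depend on $c'$. On $Z$, $a$ is a positive multiple of $\nu$, which proves orthogonality. ∎

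## E Proofs for symmetric hypothesis sets

**Proof of Theorem 4.** Let $(F,e)$ be an obstruction with $|F|\ge2$. Both signs are realized at each point of $F$, so $F$ does not meet $\mathcal X_0$. Let $h\in\mathcal H$ and $x\in F$. If $h_x\ne0$, one of $\pm h$ has sign $e_x$ at $x$, and Lemma 13 gives $|h_x|\le|h_{x'}|$ for all $x'\in F$. This is also true if $h_x=0$. So $|h|$ is constant on $F$.

Join two points of $\mathcal X\setminus\mathcal X_0$ when they lie in a common obstruction, and take the connected components as blocks. This gives (1). A pattern is realized exactly when it restricts to no obstruction, and each obstruction lies in one block or in $\mathcal X_0$. This gives (2).

Outside $\mathcal X_0$, symmetry rules out one-point obstructions. A finite set with at most one point per block is therefore shattered, which gives (3). ∎

**Proof of Theorem 5.** A gap-free bound implies consistency, so necessity follows from Theorem 3. For sufficiency, the same theorem shows that $\mathcal H$ is consistent.

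*Step 1: a finite set of inputs.* Fix a finite set $G$. Let $\Gamma$ be the set of pairs (surrogate estimation error, zero-one estimation error) over all probability distributions on $G\times\mathcal Y$ and all elements of $\overline{\mathcal H}_G$. It is a continuous image of a compact set, and it contains $(0,0)$.

By consistency, $\Gamma$ contains no point $(0,t)$ with $t>0$. Its convex hull is compact and has the same property, because first coordinates are non-negative. Hence
$$f(\epsilon)=\max\{t:\ (\epsilon',t)\in\operatorname{conv}\Gamma,\ \epsilon'\le\epsilon\}$$
is non-decreasing and concave, with $f(0^+)=0$. This settles the case of finite $\mathcal X$.

*Step 2: patterns within a cell.* Let $\mathcal H$ be symmetric with finite VC-dimension. The *cells* are the blocks of Theorem 4, together with $\mathcal X_0$ if it is nonempty. Let $G$ consist of one point $x_i$ from each cell.

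Given a finitely supported $\mathcal D$, let $F$ be the union of $G$ and the inputs in its support. Then $\mathsf C_F=\prod_i\mathsf C_i$, where $\mathsf C_i$ is the set of patterns on the part of $F$ in cell $i$. Call the cell *rich* if $|\mathsf C_i|>2$.

If cell $i$ is not rich, symmetry shows that there is a pattern $s_i$ such that $c=c_{x_i}s_i$ and $g=g_{x_i}s_i$ on the cell, for every $(g,c)\in\overline{\mathcal H}_F$.

If cell $i$ is rich, its pattern can be replaced by any element of $\mathsf C_i$ without changing any absolute value or leaving $\overline{\mathcal H}_F$. When the old and new patterns agree at some point of the cell, this follows from exchange and the constancy of $|g|$ there. When they are opposite, pass through a third pattern. In particular, every pattern of a rich cell is realized by a hypothesis that does not vanish on it. Hence $\mathsf C_i=-\mathsf C_i$.

*Step 3: reduction to $G$.* Define $\mathcal D^\circ$ on $G\times\mathcal Y$ by giving $x_i$ the mass of cell $i$. With inner products taken within the cell, set $a_i^\circ=a\cdot s_i$ if the cell is not rich, and $a_i^\circ=\max_{c_i\in\mathsf C_i}a\cdot c_i$ if it is.

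Let $(g,c)\in\overline{\mathcal H}_F$. On a rich cell, $|a\cdot c_i|\le a^\circ_i$, so there is a random sign $\sigma_i$ with $a_i^\circ\,\mathbb E\sigma_i=a\cdot c_i$. On each rich cell, replace $c_i$ by whichever of $\pm c_i$ has sign $\sigma_i$ at $x_i$, and restrict to $G$. This gives a random element of $\overline{\mathcal H}_G$ whose two expected losses under $\mathcal D^\circ$ equal those of $(g,c)$ under $\mathcal D$.

Conversely, replace the pattern of $(g,c)$ on each rich cell by an optimal one. The two losses of the result under $\mathcal D$ are at most those of $(g,c)$ under $\mathcal D^\circ$.

Both best-in-class errors therefore agree under $\mathcal D$ and $\mathcal D^\circ$. It follows that every pair of estimation errors under $\mathcal D$ lies in $\operatorname{conv}\Gamma$. Since $G$ does not depend on $\mathcal D$, the function $f$ of Step 1 gives the bound. ∎

**Proof of Corollary 6.** Restrict $\mathcal H$ to $d+1$ points at which one hypothesis has distinct nonzero absolute values. If this restriction were weakly consistent, it would have $d+1$ blocks, contradicting Theorem 4. So, for some distribution on these points, $V_c>V$ for every optimal $c$. There are finitely many patterns, so a sufficiently small $\delta$ works. ∎

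**Proof of Corollary 7.** Let $\mathcal G=\{h(\cdot,2)-h(\cdot,1):h\in\mathcal H\}$, and consider finitely supported distributions with labels in $\{1,2\}$. Both multi-class losses of $h$ are at least the corresponding binary losses of $h(\cdot,2)-h(\cdot,1)$. They converge to these binary losses when the other scores are lowered by a constant tending to infinity. The best-in-class errors therefore coincide, and $\mathcal G$ is weakly consistent for the logistic loss.

The set $\mathcal G$ is star-shaped, symmetric and closed under adding constants. By Theorem 4, $|g+b|$ is constant on each block for all $g\in\mathcal G$ and $b\in\mathbb R$. Hence so is $g$. Finally, $\mathcal X_0$ is empty, and all score differences belong to $\mathcal G$ by permutation invariance. ∎

**Proof of Theorem 8.** Let $h=\sum_im_ic_i1_{B_i}$. For each block of probability $\mu_i>0$, put
$$\beta_i=\mathbb E[yc_i(x)\mid B_i],\qquad\alpha_i=\sup_{c\in\mathcal C_i}\mathbb E[yc(x)\mid B_i].$$
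By symmetry, $|\beta_i|\le\alpha_i$. The zero-one estimation error is $\sum_i\mu_i(\alpha_i-\beta_i)/2$. With $\beta_i^+=\max(\beta_i,0)$, we have
$$\mathcal R^*_\Phi(\mathcal H)=\Phi(0)-\sum_i\mu_i\mathcal T_\Lambda(\alpha_i),\qquad\mathcal R_\Phi(h)\ge\Phi(0)-\sum_i\mu_i\mathcal T_\Lambda(\beta_i^+).$$
The function $\mathcal T_\Lambda$ is convex and non-decreasing, and vanishes at zero. Hence
$$\mathcal T_\Lambda(\alpha_i)-\mathcal T_\Lambda(\beta_i^+)\ge\mathcal T_\Lambda(\alpha_i-\beta_i^+)\ge\mathcal T_\Lambda\big((\alpha_i-\beta_i)/2\big).$$
Jensen's inequality gives the bound.

For tightness, take a single input with $\mu=1$ and $a=t$, and let $h$ tend to zero from below at that input. The zero-one estimation error is $t$, and the surrogate estimation error tends to $\mathcal T_\Lambda(t)$. ∎

## F Proofs for the examples

**Example A.** The positive set of a spliced pattern is $\{h>t\}\cup(\{h\ge-t\}\cap\{c'=1\})$, which is an upper set. For exchange, take $h'=\max(h,0)1_{c'=1}+\min(h,0)1_{c'=-1}$. It is non-decreasing, and it is the limit of $(1-\epsilon)h'+\epsilon c'$, which has pattern $c'$. If $x<x'$, then $\nu=1_x-1_{x'}$ is a normal at zero, and $\nu\cdot c$ takes both values $0$ and $-2$.

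**Example B.** All patterns are realized and signs can be reversed freely, which gives splicing and exchange. For $p>1$, normals are multiples of $(\operatorname{sign}(h_x)|h_x|^{p-1})_x$ and vanish where $h$ does. For $p=1$, the vector $(1,1)$ is a normal at $(1,0)$.

For the growth rate, use the logistic loss with $\mu_1=\mu_2=a_1=\frac12$ and $a_2=-t$. The hypothesis $h=(1,0)$ has zero-one estimation error $t$. A point $g$ of the ball with $|g_2|=\delta$ has $g_1\le1-\delta^p/p$, so
$$L(h)-L(g)\le\frac{t\delta}2-\frac{|\Phi'(1)|\,\delta^p}{2p}=O\big(t^{p/(p-1)}\big),$$
with the upper bound uniform in $\delta$. This gives $f(\epsilon)=\Omega(\epsilon^{1-1/p})$.

**Example C.** It suffices to check the three properties on $F=\mathcal X$. The sufficiency proofs then give consistency, and Theorem 3 gives the properties on all subsets.

Every pattern except $(+,+,+)$ is realized. A coordinate with sign $+1$ has minimal absolute value. So, if $\{|h|>t\}$ is a nonempty proper subset, it contains only negative coordinates, and splicing holds. For exchange, give the reversed coordinates absolute value $\min_x|h_x|$.

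For orthogonality, let $Z=\{h=0\}$ be nonempty. Then $h+\epsilon c1_Z\in K_F$ for every $c\in\mathsf C_F$ and small $\epsilon>0$. A proximal normal therefore satisfies $\sum_{x\in Z}\nu_xc_x\le0$ for all such $c$. The six non-constant patterns are closed under negation and span $\mathbb R^3$, so $\nu$ vanishes on $Z$.

**Proof of Proposition 9.** The set is clearly star-shaped and symmetric. Its patterns are those with at most one sign change, so its VC-dimension is two. Splicing $h(x)=r(x-\frac12)$ onto $-h$ at level $r/4$ gives three sign changes, so splicing fails.

Fix $(\mu,a)$ and let $A=\max_ca\cdot c$. If $A=0$, every pattern is optimal, since $\mathsf C_F=-\mathsf C_F$. Assume that $A>0$. We have $L(h)=\Phi'(0)\,a\cdot h$. Every $h\in K_F$ is monotone and satisfies
$$h=\frac12\int_{-r}^r\operatorname{sign}(h-\tau)\,d\tau .$$
Thus $a\cdot h\le rA$, and steep hypotheses attain equality. If $(h,c)\in\overline{\mathcal H}_F$ minimizes $L$, it follows that $h\ne0$ and that $\operatorname{sign}(h-\tau)$ is optimal for almost every $\tau\in(-r,r)$.

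This $h$ has at most one zero. Indeed, along an approximating sequence, $s$ stays bounded away from zero because $h\ne0$. Two zeros would then force $w,b\to0$, and hence $h=0$. Consequently, $c=\operatorname{sign}(h-\tau)$ either for all small $\tau>0$ or for all small $\tau<0$. In both cases $c$ is optimal. ∎
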